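# Oracle Efficient Anytime-Valid Tests of Conditional Independence Without Model-X

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential tests of whether $X$ is independent of $Y$ given $Z$ usually assume that the law of $X$ given $Z$ is known exactly. This is the Model-X assumption. Suppose instead that the law must be learned, within a class that has online log loss regret $R$. Existing general methods then either give up exact control of the type I error, or use universal inference, which can need on the order of $R/\Delta^2$ observations (up to logarithms) to detect a dependence of strength $\Delta$.

We show that neither loss is necessary. We convert any Model-X betting test with stakes at most $\eta$ into a test that has no knowledge of the law. The new test is exactly valid at all stopping times, and its expected log wealth trails the original by only $O(\eta R)$. It needs no unlabeled data and no model for $Y$ or $Z$, and it is a reduction to two copies of an online density estimator. The main step is to train one copy on a random subsequence, keeping an example with a probability that grows with the amount just won on it.

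The resulting sample size is $\tilde O(1/\Delta^2+R/\Delta)$. When the regret is $o(\sqrt n)$, the expected stopping time against weak alternatives is at most $1+o(1)$ times that of the Model-X test. We prove matching lower bounds: for some classes, every valid test loses $\Omega(\eta R)$ in log wealth and needs $\Omega(R/\Delta)$ observations, even with i.i.d. data.

## 1 Introduction

**Conditional Independence.** Testing whether $X\perp Y\mid Z$ is the basic step in variable selection and causal discovery. Without assumptions it is impossible: for continuous $Z$, no valid test has power above its level [SP20]. The Model-X framework [CFJL18] avoids this by assuming that the kernel $P(x\mid z)$ is known, while assuming nothing about $Y$.

**Testing by Betting.** Model-X gives simple sequential tests [SMR23, GHL24, PFRS24]. Before round $t$, a bettor chooses a positive score $g_t$, for example by fitting a model to past data. Its wealth after $n$ rounds is
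$$M_n=\prod_{t=1}^n\frac{g_t(X_t,Y_t,Z_t)}{\int g_t(x,Y_t,Z_t)\,P(dx\mid Z_t)}.$$
Under the null this is a martingale, so rejecting when it first reaches $1/\alpha$ has level $\alpha$. We say that the bettor has *stake* $\eta$ if its scores lie in $[1,1+\eta]$. Against a dependence of strength $\Delta$, a stake $\eta\approx\Delta$ earns about $\Delta^2$ in log wealth per round. The test then stops after about $\log(1/\alpha)/\Delta^2$ rounds.

**Learning the Kernel.** Outside randomized experiments the kernel is rarely known. Recent papers single this out as a central limitation of sequential tests [HS26, RMAG26]. They substitute an estimate of $P$ and study how far the type I error can then exceed $\alpha$.

If $P$ lies in a known class $\mathcal P$, universal inference [WRB20] keeps the level exact by dividing by the maximum likelihood over $\mathcal P$. This subtracts the whole cost of learning $\mathcal P$ from the log wealth. With $d$ parameters the cost is of order $d$, and a bettor who earns $\Delta^2$ per round needs $d/\Delta^2$ rounds to recover it. This leaves the following question.

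> *Can a test that has to learn the kernel be exactly valid and still be as powerful as a test that knows it? In general, what is the price of dropping Model-X?*

### 1.1 Our Results and Techniques

**Exact Validity at Nearly Model-X Power.** We show that the price is the cost of learning *multiplied by the stake*. Let $R(n)$ be the log loss regret of an online density estimator for $\mathcal P$, which we call the oracle.

**Theorem 1.1** (Informal, see Theorems 3.1 and 4.1). *Every bettor with stake $\eta\le 1/2$ can be converted into a process $E_n$ that is computed without knowing $P\in\mathcal P$, such that rejecting when $E_n\ge1/\alpha$ has type I error at most $\alpha$. Whether or not the null holds,*
$$\mathbb E\log E_n\ \ge\ \mathbb E\log M_n-O\big(\eta\,R(n)\big).$$
*For every finite class the loss is at most $14\,\eta\log|\mathcal P|$.*

The variables may take values in arbitrary spaces, and the laws of $Y$ and $Z$ may change adaptively. For a black-box oracle, the constant in the power bound depends logarithmically on a bound on density ratios. Validity needs no such bound, and neither does the result for finite classes.

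**Theorem 1.2** (Informal, see Corollaries 4.1 and 4.2). *With i.i.d. data and a finite class, a dependence of unknown strength $\Delta$ is detected after*
$$O\left(\frac{\log(1/\alpha)+\log\log(4/\Delta)}{\Delta^2}+\frac{\log|\mathcal P|}{\Delta}\right)$$
*observations in expectation. For an oracle with $R(n)=o(\sqrt n)$ and fixed $\alpha$, the expected stopping time against weak alternatives is at most $1+o(1)$ times that of the Model-X test.*

Our method takes the idea of using regret to certify calibration from the oracle efficient multicalibration algorithm of Garg, Jung, Reingold and Roth [GJRR24]. Following [BM07, Ito20], they run several copies of a regression oracle and route each example to a random copy, with routing probabilities that solve a balance equation. Any miscalibration then shows up as regret on some copy's subsequence. Ordinary regret bounds thus certify calibration against a whole class, without enumerating it.

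We need a different kind of calibration. If $P$ is replaced by a prediction $U_t$, the bet $b_t$ has bias $\int b_t\,d(P-U_t)$. Accuracy of $U_t$ only bounds the total bias by about $\eta\sqrt{nR}$. We show the oracle an example $x$ with probability $k_t(x)$, where $k_t$ solves the balance equation
$$2\eta\,k_t(x)\,b_t(x)=b_t(x)-\text{constant}.$$
The bias then appears as regret on the oracle's subsequence, and a deduction of $2\eta R$ from the log wealth covers it.

This selective training pushes the oracle against the bettor, which could destroy the power. We therefore run a second copy that is pushed the other way. From the two predictions we build a forecast of the score that does not use $Y_t$, and we bet on the ratio of the score to its forecast.

**Lower Bounds and a Separation.** The product of stake and regret cannot be improved in general.

**Theorem 1.3** (Informal, see Theorem 5.1). *There are finite classes of every size, and i.i.d. alternatives of every small strength $\Delta$, for which every valid test needs $\Omega(\log(1/\alpha)/\Delta^2+\log|\mathcal P|/\Delta)$ observations. At some sample size, every e-process loses $\Omega(\eta\log|\mathcal P|)-O(1)$ in expected log wealth.*

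Section 5.2 gives a class with $d$ parameters on which universal inference has negative expected log wealth up to time of order $d/\Delta^2$. Our test stops on it after $\tilde O(1/\Delta^2+d/\Delta)$ rounds.

**Extension to Variable Selection.** Section 6 derives variable selection with exact false discovery rate control at any stopping time, when the covariate distribution is learned from the same data.

### 1.2 Additional Related Work

The ratio form of $M_n$ and its growth optimality are due to Grünwald, Henzi and Lardy [GHL24]. For an estimated kernel, [BWBS20, GHL24] bound the excess type I error by a total variation distance between laws of the whole sample. He and Sutherland [HS26] design kernel bets that tolerate online estimation. Reyero-Lobo et al. [RMAG26] sharpen the error bounds through multiple robustness. Doubly robust tests [SP20, NCDK24] and their sequential version [WKR23] are asymptotically valid under rate conditions on two regressions.

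Exact tests exist for models with a suitable sufficient statistic [HJ20], and approximate ones for regular parametric models [BJ22]. The reverse information projection [GHK24] gives an optimal e-value for a specified alternative and sample size, but in general it gives neither an algorithm nor an e-process. The cost of nuisance parameters in universal inference is discussed in [TD22]. Conversions from regret to confidence sets [APS12] also pay the full regret.

Rates of the form $n^{-1/2}+\text{complexity}/n$ are familiar from debiased estimation [CG17]. Related ideas appear in balancing estimators [HW21] and in inference from adaptively collected data [DMST18, LKW23].

Several of our ingredients have precedents. The second oracle performs *optimistic estimation* in the sense of [Zha22, FGQRS23], and part (b) of Lemma 3.1 is a variant of their argument. Lemma 3.2 is a defensive forecasting statement [VTS05], and its solution is Huber's clipped likelihood ratio [Hub65]. The lower bound is a second moment version of Wyner's soft covering argument [Wyn75], close in spirit to the sparse mixtures of [CG17].

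## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. All densities on $\mathcal X$ are with respect to a fixed $\sigma$-finite measure $\nu$. For a density $P$ and a bounded function $f$, write $Pf=\int fP\,d\nu$. Let
$$\mathrm{TV}(P,Q)=\tfrac12\int|P-Q|\,d\nu,\qquad h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2d\nu .$$
We use the standard bounds $|(P-Q)f|\le(\sup f-\inf f)\,\mathrm{TV}(P,Q)$ and $\mathrm{TV}\le h$. The projection of $u$ onto $[a,b]$ is $\mathrm{clip}(u;a,b)$.

We also use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and
$$u-1-\log u\le(u-1)^2\left(\tfrac12+\max\{0,\log(1/u)\}\right)\qquad(u>0).\tag{1}$$
For $u\ge1$, (1) is Taylor's theorem. For $u=1-w<1$, its left side is $w^2\sum_{j\ge0}w^j/(j+2)\le w^2(\frac12+\log\frac1u)$.

A *test supermartingale* is a nonnegative supermartingale $V$ with $V_0\le1$. It satisfies Ville's inequality, $\Pr[\exists n:V_n\ge1/\delta]\le\delta$. At every finite stopping time $\mathbb EV_\tau\le1$, and hence $\mathbb E\log V_\tau\le0$. Convex combinations of test supermartingales are test supermartingales. By Jensen's inequality, so is $(V')^a(V'')^b$ when $a,b\ge0$ and $a+b\le1$.

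### 2.2 Setting

We observe triples $(X_t,Y_t,Z_t)\in\mathcal X\times\mathcal Y\times\mathcal Z$ for $t=1,2,\dots$. The $\sigma$-field $\mathcal F_t$ contains the data and the tester's coins up to round $t$, and may contain more. The tester's coins are drawn afresh in each round. We are given a class $\mathcal P$ of conditional densities.

**Assumption 2.1.** There is an unknown $P\in\mathcal P$ such that, for every $t$, the density of $X_t$ given $\mathcal F_{t-1}$ and $Z_t$ is $P_t:=P(\cdot\mid Z_t)$.

This assumption is in force throughout. Model-X is the case $|\mathcal P|=1$. The laws of $Z_t$ given the past, and of $Y_t$ given $(X_t,Z_t)$ and the past, are unrestricted. The *null hypothesis* is that $X_t\perp Y_t\mid(Z_t,\mathcal F_{t-1})$ for every $t$. We call the data *i.i.d.* if the triples have a common law and each is independent of $\mathcal F_{t-1}$.

### 2.3 E-Processes and Bettors

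**Definition 2.1.** A *level $\alpha$ test* is a stopping time $\tau$, the time of rejection, with $\Pr[\tau<\infty]\le\alpha$ under every null. An *e-process* is a nonnegative adapted process that, under every null, is almost surely bounded above by a test supermartingale.

The supermartingale may depend on the null. By Ville's inequality, the first time an e-process reaches $1/\alpha$ is a level $\alpha$ test.

**Definition 2.2.** A *bettor with stake* $\eta\in(0,1/2]$ supplies, before each round $t$, an $\mathcal F_{t-1}$-measurable score $g_t:\mathcal X\times\mathcal Y\times\mathcal Z\to[1,1+\eta]$. We abbreviate $g_t(x)=g_t(x,Y_t,Z_t)$. The bettor's *Model-X wealth* is $M_n=\prod_{t\le n}g_t(X_t)/P_tg_t$.

Multiplying a score by a positive function of $(y,z)$ does not change $M_n$, so the stake only limits how much the score varies with $x$. Our tester sees the scores but cannot compute the normalizers $P_tg_t$.

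## 3 An Oracle Efficient E-Process

The construction has three steps.

1. In Section 3.1 we define the oracle, and modify it so that it does not overestimate the means of functions revealed after it predicts.
2. In Section 3.2 we use two predicted densities to forecast the bettor's score.
3. In Section 3.3 we bet on the ratio of the score to the forecast, and choose routing probabilities that make this bet valid.

The third step alone gives validity. The first two give power, which we analyze in Section 4.

### 3.1 Online Density Oracles and Modifications

**Definition 3.1.** An *online density oracle* is a deterministic map from examples $(z_1,x_1),\dots,(z_{t-1},x_{t-1})$ and a new $z_t$ to a density $U_t$. It has *regret* $R$ if, for every sequence of examples, every $n$ and every $P'\in\mathcal P$,
$$\prod_{t=1}^nP'(x_t\mid z_t)\le e^{R(n)}\prod_{t=1}^nU_t(x_t).$$
We take $R:[0,\infty)\to[0,\infty)$ to be nondecreasing and concave. The oracle is *$B$-bounded* if $e^{-B}U_t\le P'(\cdot\mid z_t)\le e^BU_t$ always holds for all $P'\in\mathcal P$.

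Asking for a prediction does not change the oracle's state. Only *feeding* it an example does.

**Remark 3.1.** The following oracles are standard.

- For a finite class, the Bayes mixture with a uniform prior has $R=\log|\mathcal P|$.
- Suppose $\mathcal P$ is indexed by the unit ball of $\mathbb R^d$, and the log density is $G$-Lipschitz in the parameter. Then the uniform Bayes mixture is $2G$-bounded and has $R(n)=1+d\log(1+2Gn)$. To see this, shrink the ball toward the comparator by the factor $\epsilon=1/(1+2Gn)$. The result has prior mass $\epsilon^d$, and each of its points loses at most $2\epsilon Gn\le1$.
- For logistic regression with parameters and features of bounded norm, the online Newton step [HAK07] runs in polynomial time, is $O(1)$-bounded, and has $R(n)=O(d\log(n+1))$.

**Definition 3.2.** Consider a randomized algorithm that, in round $t$, sees $Z_t$ and outputs a density $L_t$. It then receives $X_t$ and a function $\psi_t:\mathcal X\to[0,1]$, which may depend on $\mathcal F_{t-1}$ and $(X_t,Y_t,Z_t)$. The algorithm is *$(\lambda,R)$-steerable* if, whenever Assumption 2.1 holds, there is a test supermartingale $V$ such that almost surely, for all $n$,
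$$\sum_{t=1}^n\Big[(L_t-P_t)\psi_t+\mathrm{TV}^2(L_t,P_t)\Big]\le\lambda R(n)+\lambda^2\log V_n .$$

**Lemma 3.1.**

(a) *One copy of a $B$-bounded oracle with regret $R$ yields an $(8(B+2),R)$-steerable algorithm.*

(b) *Every finite class has a $(4,\log|\mathcal P|)$-steerable algorithm.*

In (a), the oracle is fed either the real example or, occasionally, a synthetic example that favors small values of $\psi_t$. The proof is in Appendix A.

### 3.2 Forecasting the Score

**Lemma 3.2.** *For any densities $U,L$ and any $\eta\in(0,1/2]$, there is a function $v:\mathcal X\to[1-\eta,1]$ such that*
$$U(g/v)\le\frac{Lg}{Lv}\qquad\text{for every }g:\mathcal X\to[1,1+\eta].$$
*One can take $v=\mathrm{clip}(sU/L;\,1-\eta,\,1)$, with $v=1$ where $L=0$, for any $s\in[1-\eta,1]$ that makes $sU/v$ a density.*

*Proof.* Where $U>0$ we have $s/v=\mathrm{clip}(L/U;\,s,\,s/(1-\eta))$. So $U(s/v)$ is continuous in $s$, at most $1$ when $s=1-\eta$, and at least $1$ when $s=1$. Hence a suitable $s$ exists. Let $Q=sU/v$ and $m=\mathrm{TV}(Q,L)$.

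Where $Q>L$ we have $v=1$, and where $Q<L$ we have $v=1-\eta$. Therefore $Qv-Lv=\eta m$. Since $Qv=s\le1$,
$$Lv/s=1-\eta m/s\le1-\eta m .$$
For any $g$ in the given range, $Qg\le Lg+\eta m\le(1+\eta m)Lg$. Multiplying the two bounds,
$$U(g/v)\cdot Lv=Qg\cdot\frac{Lv}{s}\le(1-\eta^2m^2)\,Lg\le Lg.\qquad\blacksquare$$

The same $v$ works for every $g$, so it can be chosen before $Y_t$ is seen.

### 3.3 From Regret on a Random Subsequence to Validity

---

**Algorithm 1.** *Input:* a bettor with stake $\eta$, an oracle $\mathcal A$ with regret $R$, and a $(\lambda,R)$-steerable algorithm $\mathcal S$.

For $t=1,2,\dots$:

1. Read $Z_t$. Get $U_t$ from $\mathcal A$ and $L_t$ from $\mathcal S$. Compute $v_t$ from them by Lemma 3.2.
2. Read $Y_t$. Form the bet and the routing probability
$$b_t(x)=\frac{g_t(x)/v_t(x)}{U_t(g_t/v_t)},\qquad k_t(x)=\frac{1}{2\eta}\left(1-\frac{v_t(x)}{g_t(x)}\right).$$
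3. Read $X_t$. Draw $K_t\sim\mathrm{Ber}(k_t(X_t))$. If $K_t=1$, feed $(Z_t,X_t)$ to $\mathcal A$.
4. Give $\mathcal S$ the point $X_t$ and the function
$$\psi_t=\frac1{3\eta}\left(\frac{g_t-1}{L_tg_t}+\frac{1-v_t}{L_tv_t}\right).$$
5. Report $E_t=e^{-2\eta R(t)}\prod_{i\le t}b_i(X_i)$.

---

Since $1\ge v_t/g_t\ge(1-\eta)/(1+\eta)\ge1-2\eta$, we have $k_t\in[0,1]$. The two terms inside $\psi_t$ lie in $[0,\eta]$ and $[0,2\eta]$, so $\psi_t\in[0,1]$.

With Lemma 3.1(a), a round uses two oracle predictions, at most two updates, and at most one draw from $L_t$. It also solves one monotone scalar equation, for $s$, and evaluates integrals of the same kind as the Model-X normalizer. We treat these computations as exact. For finite $\mathcal X$ the equation is piecewise linear, and they take time $O(|\mathcal X|\log|\mathcal X|)$.

**Theorem 3.1.** *The process $(E_n)$ is an e-process.*

*Proof.* Fix a null with kernel $P$, and write $\kappa=2\eta\le1$. Almost surely $P_t(X_t)>0$ for all $t$, so we may define
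$$N_n=\prod_{t=1}^nb_t(X_t)\left(\frac{U_t(X_t)}{P_t(X_t)}\right)^{\kappa K_t},$$
with $0^0=1$. The oracle is fed exactly the rounds with $K_t=1$. Its guarantee on that subsequence gives
$$\prod_{t\le n:\,K_t=1}\frac{U_t(X_t)}{P_t(X_t)}\ge e^{-R(n)},$$
so $E_n\le N_n$.

It remains to show that $N$ is a supermartingale. Condition on $\mathcal F_{t-1}$, $Z_t$ and $Y_t$, and drop the index $t$. The functions $U$, $b$ and $k$ are now fixed, and under the null $X$ has density $P$. By construction,
$$\kappa\,k(x)\,b(x)=b(x)-\frac1{U(g/v)},\tag{2}$$
where the last term does not depend on $x$. Using $P^{1-\kappa}U^\kappa\le(1-\kappa)P+\kappa U$, the conditional mean of the $t$-th factor of $N$ is
$$\begin{aligned}
\int_{\{P>0\}}b\,\big[(1-k)P+kP^{1-\kappa}U^{\kappa}\big]d\nu
&\le\int b\,\big[(1-\kappa k)P+\kappa kU\big]d\nu\\
&=Pb+(U-P)(\kappa kb)\\
&=Pb+(U-P)b\\
&=Ub=1 .
\end{aligned}$$
The third line uses (2) and the fact that $U-P$ integrates constants to zero. $\blacksquare$

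**Remark 3.2.** The proof still works if $R(n)$ is replaced by the realized regret
$$\sup_{P'\in\mathcal P}\sum_{t\le n:\,K_t=1}\log\frac{P'(X_t\mid Z_t)}{U_t(X_t)}.$$
Given a maximum likelihood routine, validity therefore holds for any predictor with positive densities, including heuristic ones. Universal inference is the choice $\kappa=1$ and $k\equiv1$, which solves the balance equation with constant zero.

## 4 From Model-X Wealth to Sample Size

We now compare $E_n$ with the wealth of a bettor who knows the kernel. The null is not assumed in this section.

**Theorem 4.1.** *Let $C=2+3\lambda$. For every bettor with stake $\eta$ and every bounded stopping time $\tau$,*
$$\mathbb E\log E_\tau\ge\mathbb E\log M_\tau-C\eta\,R(\mathbb E\tau).$$
*Moreover, for every $\delta\in(0,1/2)$, with probability at least $1-2\delta$ and simultaneously for all $n$,*
$$\log E_n\ge\log M_n-C\eta R(n)-(1+3\eta\lambda^2)\log(1/\delta).$$
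*For a finite class one can take $C=14$ and $R=\log|\mathcal P|$. For a $B$-bounded oracle one can take $C=24B+50$.*

*Proof.* Fix a round and drop its index. By Lemma 3.2,
$$b(X)\ge\frac{g(X)}{v(X)}\cdot\frac{Lv}{Lg}
=\frac{g(X)}{Pg}\cdot\frac{Pv}{v(X)}\cdot\frac{Pg}{Lg}\cdot\frac{Lv}{Pv}.\tag{3}$$
The first factor on the right is the Model-X payoff.

For the second factor, note that $v_t$ is determined by $\mathcal F_{t-1}$ and $Z_t$. By Assumption 2.1,
$$W_n=\prod_{t\le n}\frac{v_t(X_t)}{P_tv_t}$$
is therefore a positive martingale with $W_0=1$, whether or not the null holds.

For the last two factors, we have $|(P-L)g|/Lg\le\eta\,\mathrm{TV}(L,P)\le1/2$. The bounds $u-u^2\le\log(1+u)\le u$ then give
$$\begin{aligned}
\log\frac{Pg}{Lg}-\log\frac{Pv}{Lv}
&\ge(P-L)\left(\frac g{Lg}-\frac v{Lv}\right)-\eta^2\,\mathrm{TV}^2(L,P)\\
&\ge-3\eta\Big[(L-P)\psi+\mathrm{TV}^2(L,P)\Big].
\end{aligned}$$
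The second line holds because $3\eta\psi$ differs from $g/Lg-v/Lv$ by a constant.

Take logarithms in (3), sum over rounds, and apply Definition 3.2. For all $n$,
$$\log E_n\ge\log M_n-C\eta R(n)-\log W_n-3\eta\lambda^2\log V_n .\tag{4}$$
For the first claim, evaluate (4) at $\tau$ and use $\mathbb E\log W_\tau\le0$, $\mathbb E\log V_\tau\le0$, and the concavity of $R$. For the second, apply Ville's inequality to $W$ and to $V$. The values of $C$ come from Lemma 3.1. $\blacksquare$

Theorem 4.1 covers bettors that learn their scores from past data. For a fixed score it gives a bound on the sample size with a sharp leading term.

**Corollary 4.1.** *Suppose that the data are i.i.d. and $R(n)=o(n)$. Let the bettor use a fixed score $g$ with growth rate $\gamma=\mathbb E\log M_1>0$. For $\alpha\in(0,1)$, let $\tau$ be the first time that $E_n\ge1/\alpha$.*

1. *The test $\tau$ has level $\alpha$, its mean is finite, and*
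$$\gamma\,\mathbb E\tau\le\log(1/\alpha)+3\eta+C\eta\,R(\mathbb E\tau).$$
2. *The Model-X test with score $g$ has expected stopping time at least $\log(1/\alpha)/\gamma$. If $g(\cdot,y,z)$ is proportional to the likelihood ratio of $X\mid y,z$ to $X\mid z$, then $\gamma=I(X;Y\mid Z)$, and this lower bound holds for every level $\alpha$ test, even one that knows $P$.*
3. *Fix $\alpha$, $C$, a constant $c>0$, and a regret bound $R(n)=o(\sqrt n)$. Along any sequence of problems with $\eta\to0$ and $\gamma\ge c\eta^2$,*
$$\mathbb E\tau\le(1+o(1))\,\frac{\log(1/\alpha)}{\gamma}.$$

*Proof.* (1) The level follows from Theorem 3.1. Each bet satisfies $b_t\le(1+\eta)/(1-\eta)\le e^{3\eta}$, and $R$ is nondecreasing. Hence $\log E_{\tau\wedge n}\le\log(1/\alpha)+3\eta$. Let $m_n=\mathbb E[\tau\wedge n]$. Wald's identity gives $\mathbb E\log M_{\tau\wedge n}=\gamma m_n$, so Theorem 4.1 yields
$$\gamma m_n\le\log(1/\alpha)+3\eta+C\eta R(m_n).$$
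Since $R$ is sublinear, the $m_n$ are bounded. Now let $n\to\infty$.

(2) It suffices to consider stopping times $\sigma$ with finite mean, for which $\mathbb E\log M_\sigma=\gamma\,\mathbb E\sigma$. The Model-X test has $M_\sigma\ge1/\alpha$, which gives the first statement. In the second, $M$ is the likelihood ratio of the data against the null that has kernel $P$ and the same law of $(Y,Z)$. Under that null, a level $\alpha$ test $\sigma$ rejects with probability $\mathbb E[1/M_\sigma]$. By Jensen's inequality, $\alpha\ge\mathbb E[1/M_\sigma]\ge e^{-\gamma\mathbb E\sigma}$.

(3) For every $\epsilon>0$ there is a constant $A_\epsilon$ with $3+CR(m)\le\epsilon\sqrt m+A_\epsilon$ for all $m$. Put $u=\gamma\,\mathbb E\tau$. Part 1 and $\eta\le\sqrt{\gamma/c}$ give
$$u\le\log(1/\alpha)+\epsilon\sqrt{u/c}+\eta A_\epsilon .$$
Let $\eta\to0$ and then $\epsilon\to0$. $\blacksquare$

The right stake need not be known. For a statistic $f:\mathcal X\times\mathcal Y\times\mathcal Z\to[0,1]$, define the *strength* of the dependence that it detects as
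$$\Delta=\mathbb E\big[f(X,Y,Z)-f(\tilde X,Y,Z)\big],$$
where $\tilde X$ is drawn from $P(\cdot\mid Z)$ independently of $(X,Y)$ given $Z$.

**Corollary 4.2.** *For every finite $\mathcal P$ and every statistic $f$, there is a level $\alpha$ test $\tau$ such that, for all i.i.d. data with $\Delta>0$,*
$$\mathbb E\tau=O\left(\frac{\log(1/\alpha)+\log\log(4/\Delta)}{\Delta^2}+\frac{\log|\mathcal P|}{\Delta}\right).$$
*In round $t$ it runs at most $\log_2t$ copies of Algorithm 1.*

*Proof.* For each $j\ge1$, start a copy in round $2^j$ with stake $\eta_j=2^{-j}$ and score $1+\eta_jf$. Let $E^{(j)}$ be its output, set to $1$ before it starts. Then $\sum_jE^{(j)}/(j(j+1))$ is an e-process. Let $\tau$ be the first time that it reaches $1/\alpha$.

Choose $j$ with $\eta_j\in(\Delta/4,\Delta/2]$. Since $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, the growth rate of this copy satisfies
$$\gamma\ge\eta_j\Delta-\eta_j^2/2\ge\tfrac34\eta_j\Delta\ge\tfrac3{16}\Delta^2 .$$
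The test has stopped once $E^{(j)}$ reaches $j(j+1)/\alpha$. So Corollary 4.1 gives
$$\mathbb E\tau\le2^j+\frac{16\log(j(j+1)/\alpha)}{3\Delta^2}+\frac{4\,(3+14\log|\mathcal P|)}{3\Delta}.$$
Finally, $2^j<4/\Delta$. $\blacksquare$

## 5 Tightness of Our Results

In both examples of this section, $X$ and $Y$ are uniform signs with $\mathbb E[XY]=\theta\in(0,1/5]$, the variable $Z$ is independent of them, and the data are i.i.d. The true kernel is uniform.

The optimal Model-X score is $g=(1+\theta xy)/(1-\theta)$. Its stake is $\eta=2\theta/(1-\theta)\le5\theta/2$. Its growth rate $\gamma=I(X;Y)$ lies in $[\theta^2/2,\theta^2]$, by Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$. The statistic $f=(1+xy)/2$ has strength $\Delta=\theta/2$.

### 5.1 A Lower Bound for All Tests

Let $Z$ be uniform on $\{\pm1\}^N$, and call the resulting alternative $\mathbb A$. Let $\mathcal P$ consist of the uniform kernel and the $N$ kernels
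$$P^i(x\mid z)=\tfrac12\big(1+\sqrt\theta\,xz_i\big).$$
The difficulty is that any one coordinate of $Z$ could be a weak common cause of $X$ and $Y$.

**Theorem 5.1.** *Let $N\ge16$ and $n=\lfloor\log N/(4\theta)\rfloor$.*

1. *Every test $\tau$ of level $\alpha\le1/4$ has*
$$\mathbb E_{\mathbb A}\tau\ge\max\left\{\frac{\log(1/\alpha)}{\theta^2},\ \frac{\log N}{8\theta}\right\}.$$
2. *Every e-process $E$ has*
$$\mathbb E_{\mathbb A}\log E_n\le\mathbb E_{\mathbb A}\log M_n-\frac{\eta\log N}{20}+2 .$$

*Both statements allow randomization, and require validity only under i.i.d. nulls.*

*Proof.* Let $\mathbb Q_i$ be the i.i.d. null in which $Z$ is uniform and, given $Z$, the signs $X$ and $Y$ are independent with mean $\sqrt\theta Z_i$. Its likelihood ratio against $\mathbb A$ on one observation is
$$r_i=\frac{(1+\sqrt\theta xz_i)(1+\sqrt\theta yz_i)}{1+\theta xy}=1+\mathbf 1[x=y]\,\frac{2\sqrt\theta\,xz_i}{1+\theta}.$$
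Since $\sqrt\theta\le1/2$, we have $r_i\ge1/5$. Under $\mathbb A$,
$$\mathbb E\,r_i^2=1+\frac{2\theta}{1+\theta},\qquad\mathbb E\,r_ir_j=1\quad(i\ne j).$$
Let $\bar{\mathbb Q}$ be the uniform mixture of the laws $\mathbb Q_i$ of the first $n$ observations, and let $\bar r$ be its likelihood ratio against $\mathbb A$. Then $\mathbb E_{\mathbb A}\bar r=1$, $\bar r\ge5^{-n}$, and
$$\mathbb E_{\mathbb A}(\bar r-1)^2\le\frac{e^{2\theta n}}N\le N^{-1/2}.\tag{5}$$
Appending the tester's coins does not change these ratios.

(1) By (5), the total variation distance between $\bar{\mathbb Q}$ and $\mathbb A$ on $n$ observations is at most $N^{-1/4}/2\le1/4$. Since $\bar{\mathbb Q}[\tau\le n]\le\alpha$, we get $\mathbb A[\tau\le n]\le1/2$. Therefore $\mathbb E_{\mathbb A}\tau\ge(n+1)/2\ge\log N/(8\theta)$. The other bound is part 2 of Corollary 4.1.

(2) Suppose first that $\theta\log N<1$. The wealth $M_n$ is the likelihood ratio of $\mathbb A$ against a null, so $\mathbb E_{\mathbb A}[E_n/M_n]\le1$. By Jensen's inequality, $\mathbb E_{\mathbb A}\log E_n\le\mathbb E_{\mathbb A}\log M_n$, which suffices.

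Now suppose that $\theta\log N\ge1$, so that $\log N\ge5$ and $n\le(\log N)^2/4$. We have $\mathbb E_{\mathbb A}[E_n\bar r]=\mathbb E_{\bar{\mathbb Q}}E_n\le1$. Jensen's inequality, (1) and (5) give
$$\mathbb E_{\mathbb A}\log E_n\le\mathbb E_{\mathbb A}[\bar r-1-\log\bar r]\le\frac{1/2+n\log5}{\sqrt N}\le1,$$
where the last step uses $(\log N)^2/\sqrt N\le16/e^2$. On the other hand,
$$\mathbb E_{\mathbb A}\log M_n=n\gamma\ge\frac{\theta\log N}8-1\ge\frac{\eta\log N}{20}-1.\qquad\blacksquare$$

For this class, Corollary 4.1 and Theorem 5.1 show that the optimal expected sample size is
$$\Theta\left(\frac{\log(1/\alpha)}{\Delta^2}+\frac{\log|\mathcal P|}{\Delta}\right).$$
The loss $14\eta\log|\mathcal P|$ in Theorem 4.1 is optimal up to a constant factor and an additive constant.

### 5.2 A Separation from Universal Inference

Let $Z$ be uniform on $\{1,\dots,d\}$, and let $\mathcal P$ contain all kernels with $|\mathbb E[X\mid Z]|\le1/2$. Sequential universal inference chooses predictable densities $Q_t$ and reports
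$$E^{\mathrm{UI}}_n=\frac{\prod_{t\le n}Q_t(X_t\mid Y_t,Z_t)}{\sup_{P'\in\mathcal P}\prod_{t\le n}P'(X_t\mid Z_t)}.$$

**Theorem 5.2.** *For every choice of the $Q_t$, we have $\mathbb E\log E_n^{\mathrm{UI}}<0$ whenever $d\le n<d/(8\theta^2)$. Algorithm 1 has*
$$\mathbb E\tau=O\left(\frac{\log(1/\alpha)}{\theta^2}+\frac d\theta\log\frac d\theta\right).$$

*Proof.* Divide the numerator and the denominator of $E_n^{\mathrm{UI}}$ by $2^{-n}$. By Gibbs' inequality, the expected logarithm of the numerator is then at most $n\gamma\le n\theta^2$.

For the denominator, consider a value of $Z$ that was seen $n_z\ge1$ times, and let $\mu_z$ be the empirical mean of $X$ on those rounds. The kernel with mean $\mu_z/2$ gains
$$\sum_{t\le n:\,Z_t=z}\log(1+\mu_zX_t/2)\ge n_z\mu_z^2/4,$$
and the right side has conditional expectation $1/4$. For $n\ge d$, at least $d/2$ values are seen in expectation. Hence $\mathbb E\log E^{\mathrm{UI}}_n\le n\theta^2-d/8$.

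For Algorithm 1, run the one-parameter mixture of Remark 3.1 separately for each value of $Z$. This oracle is $O(1)$-bounded and has $R(n)=d(1+\log(1+2n))$. Solving the inequality in Corollary 4.1 gives the claim. $\blacksquare$

## 6 An Extension: Variable Selection with a Learned Covariate Model

Suppose we observe i.i.d. pairs consisting of covariates $(X^1,\dots,X^p)$ and a response $Y$. Variable $j$ is *null* if $X^j\perp Y\mid X^{-j}$. Assume that the law of $X^j$ given $X^{-j}$ lies in a class $\mathcal P_j$. For each $j$, run Algorithm 1 with $X=X^j$ and $Z=X^{-j}$, and call its output $E^j$.

The e-BH procedure takes nonnegative numbers $e_1,\dots,e_p$. It finds the largest $k$ such that at least $k$ of them are at least $p/(\alpha k)$, and selects those. Wang and Ramdas [WR22] prove that if $\mathbb Ee_j\le1$ for every null $j$, then the false discovery rate is at most $\alpha$ under arbitrary dependence.

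**Corollary 6.1.** *Let $\sigma$ be any finite stopping time, which may depend on all the data and all $p$ processes. Applying e-BH to $E^1_\sigma,\dots,E^p_\sigma$ has false discovery rate at most $\alpha$.*

*Suppose that variable $j$ uses a fixed score with stake $\eta_j$ and growth rate $\gamma_j>0$, a sublinear regret bound $R_j$, and constant $C_j$ in Theorem 4.1. Then the first time $\tau_j$ at which e-BH selects $j$ satisfies $\mathbb E\tau_j\le m$, for a finite $m$ with*
$$\gamma_j\,m\le\log(p/\alpha)+3\eta_j+C_j\eta_jR_j(m).$$

*Proof.* Let $\mathcal F_t$ contain the data and the coins of all $p$ runs. Assumption 2.1 holds for each $j$ in this filtration, and so does the null hypothesis when $j$ is null. Theorem 3.1 then gives $\mathbb EE^j_\sigma\le1$ for null $j$, and the result of [WR22] applies. Variable $j$ is selected whenever $E_n^j\ge p/\alpha$, so the second claim is Corollary 4.1 at level $\alpha/p$. $\blacksquare$

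## 7 Discussion and Conclusion

A sequential test of conditional independence can replace knowledge of the kernel by an online learner for it while keeping its level exact. The price in log wealth is the stake times the learner's regret, and in the worst case over classes this price is necessary. For weak dependence and regret $o(\sqrt n)$, it vanishes.

Several questions remain. Our lower bound is for particular classes, and a class with more structure may cost less. We do not know whether the factor $B$ in the power bound is needed for black-box oracles. We measure stakes in the supremum norm, so unbounded scores must be truncated. Finally, our guarantees require the kernel to lie in $\mathcal P$. The main open question is how much power an exactly valid test must give up when this holds only approximately.

## Appendix A: Missing Details from Section 3

*Proof of Lemma 3.1.* Both algorithms toss a fair coin after receiving $X_t$ and $\psi_t$.

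**Algorithm (a).** Put $\Lambda=B+2$ and $\lambda=8\Lambda$. Let $L_t$ be the oracle's prediction at $Z_t$.

- On heads, feed the oracle $(Z_t,X_t)$.
- On tails, draw $X'_t\sim L_t$, and feed the oracle $(Z_t,X'_t)$ with probability $(1-\psi_t(X'_t))/(4\Lambda)$.

**Algorithm (b).** Put $\lambda=4$. Keep a probability vector $w$ on $\mathcal P$, initially uniform. Predict $L_t=\sum_{P'}w(P')P'_t$, where $P'_t=P'(\cdot\mid Z_t)$.

- On heads, multiply each $w(P')$ by $P'_t(X_t)/L_t(X_t)$.
- On tails, multiply each $w(P')$ by $1+\frac12(L_t-P'_t)\psi_t$.

Both updates keep $w$ a probability vector. Almost surely the true kernel keeps positive weight, so $L_t(X_t)>0$.

Write
$$r_t=P_t/L_t,\qquad\xi_t=(L_t-P_t)\psi_t,\qquad h_t=h(L_t,P_t),$$
so that $|\xi_t|\le\mathrm{TV}(L_t,P_t)\le h_t$. Let $D'_t=\log r_t(X_t)$ on heads, and $D'_t=0$ on tails. In (a), let $D''_t=\log r_t(X'_t)$ if a synthetic example is fed. In (b), let $D''_t=\log(1+\xi_t/2)$ on tails. In all other cases let $D''_t=0$. Then
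$$\sum_{t\le n}(D'_t+D''_t)\le R(n).\tag{6}$$
In (a), this is the oracle's guarantee on the examples it was fed. In (b), it says that the weight of the true kernel is at most $1$.

**Heads.** By Assumption 2.1,
$$\mathbb E\big[e^{-D'_t/2}\mid\mathcal F_{t-1},Z_t\big]=\frac12+\frac12\int\sqrt{L_tP_t}\,d\nu=1-\frac{h_t^2}4\le e^{-h_t^2/4}.$$
So $V'_n=\exp\sum_{t\le n}(h_t^2/4-D'_t/2)$ is a test supermartingale, and
$$\sum_{t\le n}D'_t=\sum_{t\le n}\frac{h_t^2}2-2\log V'_n.\tag{7}$$

**Tails.** Let $c=\Lambda$ in (a) and $c=1$ in (b). We claim that, conditionally on $\mathcal F_{t-1}$ and $(X_t,Y_t,Z_t)$,
$$\mathbb E\,e^{-D''_t/c}\le1-\frac1c\left(\frac{\xi_t}\lambda-\frac{h_t^2}4\right).\tag{8}$$

In (b), use $1/(1+u)\le1-u+2u^2$ for $u\ge-1/2$. The left side of (8) is
$$\frac12+\frac1{2(1+\xi_t/2)}\le1-\frac{\xi_t}4+\frac{\xi_t^2}4,$$
and $\xi_t^2\le h_t^2$ gives (8).

In (a), we first prove a pointwise bound. Let $r\ge e^{-B}$ and $u=\sqrt r$. By (1),
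$$r-1-\log r=(u-1)^2+2(u-1-\log u)\le\Lambda(u-1)^2 .$$
Also $|\log r|\le\Lambda|u-1|$. For $u\ge1$ this follows from $\log u\le u-1$. For $u=e^{-a}$ with $0<a\le B/2$, it follows from $a\le(1+a)(1-e^{-a})$.

Now set $y=-(\log r)/\Lambda$. Then $y\le1$, so $e^y-1\le y+y^2$. With the two bounds above, this gives
$$r^{-1/\Lambda}-1\le-\frac{r-1}\Lambda+2(\sqrt r-1)^2 .$$
Since $L_t[(1-\psi_t)(r_t-1)]=\xi_t$ and $L_t[(\sqrt{r_t}-1)^2]=h_t^2$, the left side of (8) is
$$1+\frac1{8\Lambda}L_t\Big[(1-\psi_t)\big(r_t^{-1/\Lambda}-1\big)\Big]\le1-\frac{\xi_t}{8\Lambda^2}+\frac{h_t^2}{4\Lambda},$$
which is (8).

It follows in both cases that $V''_n=\exp\big(\frac1c\sum_{t\le n}(\xi_t/\lambda-h_t^2/4-D''_t)\big)$ is a test supermartingale, and
$$\sum_{t\le n}D''_t=\sum_{t\le n}\left(\frac{\xi_t}\lambda-\frac{h_t^2}4\right)-c\log V''_n.\tag{9}$$

**Combining.** Substitute (7) and (9) into (6) and multiply by $\lambda$:
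$$\sum_{t\le n}\left(\xi_t+\frac\lambda4h_t^2\right)\le\lambda R(n)+\lambda^2\log V_n,\qquad V_n=(V'_n)^{2/\lambda}(V''_n)^{c/\lambda}.$$
In both cases $2+c\le\lambda$, so $V$ is a test supermartingale. Finally, $\lambda\ge4$ and $h_t\ge\mathrm{TV}(L_t,P_t)$, which gives the inequality in Definition 3.2. $\blacksquare$
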